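\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Irreversible investment in fisheries with non-concave growth:\\
Long-run behavior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\Large\bf Summary}
\medskip\noindent
We study the fishery model of Clark, Clarke and Munro without assuming that growth is concave. There is one depreciating capital good, which is bought at a constant price, by impulses if desired, and cannot be resold. Profit is concave in effort and capital, but need not be concave in the stock. Provided the optimal steady stock levels do not fill an interval, we prove that the stock converges along every optimal trajectory, and that the fleet is strictly smaller whenever the stock returns to a level it has left.

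For the original linear profit, if the golden rule equation has finitely many roots, an optimal policy has finitely many impulses. After a finite time it either rests at a steady state or stops investing. Irreversibility can, however, change the limit. For a slowly growing stock whose minimum viable population lies between the two break-even levels, it makes extinction optimal from all sufficiently large initial stocks, whereas rented capital leads to conservation. With two capital goods convergence can fail: for large discount rates we construct a profit function with an optimal cycle that attracts an open set of initial states.

\section{Introduction}

\subsection{Description of the model}

A sole owner exploits a fish stock $x(t)\in[0,\bar x]$. The fishing effort $E(t)$ is limited by the capital $K(t)$, which we also call the fleet. The data are listed in Table~\ref{tab}.

\begin{table}[h]
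\centering
\begin{tabular}{l@{\ \ :\ }l}
\hline
$F(x)$ & natural growth of the stock\\
$q(x)$ & catch per unit of effort\\
$\pi(x,E,K)$ & operating profit\\
$r$ & purchase price of capital\\
$\gamma$, $\delta$ & depreciation rate, discount rate\\
\hline
\end{tabular}
\caption{Data of the model.}\label{tab}
\end{table}

We make three standing assumptions.
\begin{itemize}
\item[(A1)] $F,q\in C^1[0,\bar x]$, $F(0)=q(0)=0$, $F(\bar x)\le0$, and $q>0$ on $(0,\bar x]$.
\item[(A2)] $\pi$ is continuous for $0\le x\le\bar x$, $0\le E\le K$, and concave in $(E,K)$ for each $x$. For some constant $C_0$,
\[
\pi(x,0,K)\ge-C_0,\qquad \pi(x,E,K)\le C_0\,(1+q(x)E).
\]
\item[(A3)] $\delta>0$, $\gamma>0$, $r>0$.
\end{itemize}
The function $F$ may have several humps and may change sign. Thus depensation and minimum viable populations are allowed. The special case
\[
q(x)=x,\qquad \pi(x,E,K)=(px-c)E,\qquad p,c>0,
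\]
will be called the \emph{linear model}. With concave $F$ it is the model of Clark, Clarke and Munro \cite{CCM}.

\subsection{The optimal control problem}

We use the impulsive formulation of Baumeister and Leit\~ao \cite{BL}. A \emph{policy} consists of a measurable $u:[0,\infty)\to[0,1]$ and a non-negative Borel measure $\mu$ with $\int e^{-\delta t}\mu(dt)<\infty$. The problem is
\[
P(x_0,K_0)\quad\left\{
\begin{array}{l}
\text{Maximize }\ J:=\displaystyle\int_0^\infty e^{-\delta t}\pi(x,E,K)\,dt
-r\int_{[0,\infty)}e^{-\delta t}\mu(dt)\\[2ex]
\text{subject to }\ E=uK,\quad x'=F(x)-q(x)E,\quad x(0)=x_0,\\[1ex]
\phantom{\text{subject to }\ }
K(t)=e^{-\gamma t}\Big(K_0+\displaystyle\int_{[0,t)}e^{\gamma s}\mu(ds)\Big).
\end{array}\right.
\]
Its value is $V(x_0,K_0)$, and $(x,K,u,\mu)$ is called a \emph{process}. In our convention $K(t)$ is the fleet before an impulse at time $t$, and $K(t+)$ is the fleet after it. Hence $K$ is left continuous and lower semicontinuous.

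Put $\kappa:=\delta+\gamma$, $r':=r\kappa$ and
\[
L(x,E,K):=\pi(x,E,K)-r'K .
\]
Fubini's theorem gives the familiar identity
\begin{equation}\label{eq:J}
J=rK_0+\int_0^\infty e^{-\delta t}L(x,E,K)\,dt .
\end{equation}
So $r'$ is the rental price of capital, and irreversibility enters only through the requirement that $e^{\gamma t}K(t)$ be nondecreasing. Maximizing the integral in \eqref{eq:J} over all locally bounded measurable $0\le E\le K$, without this requirement, is the \emph{rental problem}. For the linear model we also use, as in \cite{BL}, $c_*:=c+r'$ and
\begin{gather*}
g(x):=\delta-F'(x)+\frac{F(x)}{x},\qquad
\psi(x):=(px-c)(\delta-F'(x))-\frac{cF(x)}{x},\\
\psi_*(x):=(px-c_*)(\delta-F'(x))-\frac{c_*F(x)}{x}=\psi(x)-r'g(x).
\end{gather*}
The equation $\psi_*=0$ is the golden rule of the rental problem.

A state $(x,K)$ is an \emph{optimal steady state} if, for some $E\in[0,K]$ with $q(x)E=F(x)$, the constant process with effort $E$ and $\mu=\gamma K\,dt$ solves $P(x,K)$. Let
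\[
\Omega:=\{x\mid F(x)>0\},\qquad
S:=\{x\in\Omega\mid (x,K)\text{ is an optimal steady state for some }K\}.
\]
Our convergence theorem needs one more condition:
\begin{itemize}
\item[(N)] $S$ contains no interval of positive length.
\end{itemize}

\begin{remark}\label{rem:N}
For $\pi\in C^1$, Lemma~\ref{lem:golden} shows that the points of $S$ solve the golden rule equation, so (N) can be checked from the data. In the linear model $S\subset\{\psi_*=0\}$. Since $\psi_*(0+)=-c_*\delta\ne0$, this set is finite for every $F$ that is real analytic on $[0,\bar x]$. Some condition like (N) is unavoidable: for $\pi=r'\min\{K,1\}$ every process with $K\le1$ is optimal.
\end{remark}

\subsection{Earlier work on the long run}

The main conclusion of \cite{CCM} is that irreversibility matters only in the short run. After a phase of overcapacity the fishery settles at the root of $\psi_*$, as it would with rented capital. In \cite{BL} this picture is derived from the maximum principle. That derivation assumes that $F$ is strictly concave, that $g,\psi,\psi_*$ satisfy sign and monotonicity conditions, and that a certain jump curve is a graph. Both papers proceed by constructing the phase portrait. Nonlinear profits have been studied in \cite{Bo,SSH}. We know of no convergence theorem for these models under non-concave growth.

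The rental problem has a single state variable. Such problems have monotone optimal paths, at least when the optimum is unique \cite{Ha}. If they are linear in the control, they are solved by most rapid approach paths \cite{SS}; see \cite{RC} for the case of several equilibria. With a second state variable cycles can be optimal. Adjustment costs produce them \cite{FNW,Wi}, in particular together with increasing returns \cite{LKN}. It is therefore natural to ask whether irreversibility and depensation together can turn the single boom and bust of \cite{CCM} into a permanent cycle. We show that they cannot.

Optimal extinction in models without capital is treated in \cite{Cl,Cr,OR}. In particular, Cropper \cite{Cr} shows that a minimum viable population makes extinction optimal from small initial stocks. The extinction found here occurs from large initial stocks and is caused by the fleet.

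Our proofs borrow three ideas. Removing an exact differential from the integrand goes back to the theory of most rapid approach paths \cite{SS}. The switch functions in Section~\ref{sec:lin} are those of \cite{BL}. Making prescribed dynamics optimal by means of a large discount rate, as in Section~\ref{sec:two}, is the method of Boldrin and Montrucchio \cite{BM}.

\subsection{Outline of the paper}

Section~\ref{sec:ret} proves a new necessary condition, the return inequality of Theorem~\ref{th:ret}. It compares the values at two times with the same stock. The proof subtracts an exact differential which is built from the smallest fleet with which the process visits each stock level. In Section~\ref{sec:conv} we deduce the main result, Theorem~\ref{th:main}, without constructing a phase portrait. Section~\ref{sec:lin} treats the linear model (Theorems~\ref{th:finite} and~\ref{th:ext}). Section~\ref{sec:two} contains the example with two capital goods (Theorem~\ref{th:two}). The maximum principle needed in Section~\ref{sec:lin} is derived in the Appendix.

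\subsection{Interpretation of the main results}

\noindent Case 1: general profit, under (N).
\begin{itemize}\item[]
Whenever the stock comes back to an earlier level, it does so with a smaller fleet. The stock converges, and all limit states are optimal steady states. This holds at every discount rate (Theorem~\ref{th:main}).
\end{itemize}

\noindent Case 2: linear model, $x_0>0$, finitely many zeros of $\psi_*$.
\begin{itemize}\item[]
The owner makes finitely many purchases by impulse, and otherwise invests only to maintain a steady state. Either the fishery reaches a golden rule equilibrium in finite time, or the fleet is eventually left to decay. The first alternative holds if $F>0$ on $(0,\bar x)$ and $p\bar x>c_*$ (Theorem~\ref{th:finite}).
\end{itemize}

\noindent Case 3: linear model with a minimum viable population $x_A\in(c/p,c_*/p)$, and $F\ge0$, $F'\le\delta/2$ above $x_A$.
\begin{itemize}\item[]
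An owner who rents boats conserves the stock. An owner who must buy them exterminates it if the initial stock is large enough, even when starting without boats (Theorem~\ref{th:ext}). The large stock pays for a large fleet, and once its cost is sunk, fishing remains profitable below $x_A$. Here irreversibility decides the long-run outcome.
\end{itemize}

\noindent Case 4: two capital goods.
\begin{itemize}\item[]
For large $\delta$ and a suitable nonlinear profit, a permanent cycle is strictly optimal, even with logistic growth (Theorem~\ref{th:two}). We do not know whether this can happen for two fleets with linear profits.
\end{itemize}

\section{The return inequality}\label{sec:ret}

In view of \eqref{eq:J} we work with the reduced value
\[
w(x_0,K_0):=\delta\,\big(V(x_0,K_0)-rK_0\big)
=\sup\ \delta\int_0^\infty e^{-\delta t}L(x,E,K)\,dt .
\]
We first collect its basic properties.

\begin{lemma}\label{lem:V}
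There is a constant $C_1$ such that $|V|\le C_1$, and $\int_0^\infty e^{-\delta t}\pi^+dt\le C_1$ along every process. The function $w$ is lower semicontinuous, and nonincreasing in $K_0$.
\end{lemma}

\begin{proof}
Integration by parts gives
\[
\int_0^\infty e^{-\delta t}q(x)E\,dt=x_0+\int_0^\infty e^{-\delta t}(F(x)-\delta x)\,dt ,
\]
which is bounded independently of the process. With (A2) this gives the upper bounds. The policy $(0,0)$ gives $V\ge-C_0/\delta$.

Replacing a policy by $(0,0)$ from time $T$ on lowers $J$ by at most $2C_1e^{-\delta T}$. Hence $V$ is the supremum of $J$ over the policies that vanish after some time. For each of these $K$ is bounded and $J$ is continuous in $(x_0,K_0)$. So $V$ and $w$ are lower semicontinuous.

Finally, an additional impulse at $t=0$ allows a smaller initial fleet to reproduce, for $t>0$, any process of a larger one. This gives the monotonicity.
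\end{proof}

\begin{lemma}\label{lem:comp}
Consider a sequence of processes whose initial states converge, whose fleets $K_n$ are uniformly bounded on bounded intervals, and whose payoffs $J_n$ are bounded below. Then there is a process starting at the limit state such that, along a subsequence, $x_n\to x$ locally uniformly, $K_n\to K$ a.e., and $\limsup J_n\le J$. If the given processes are optimal, so is the limit.
\end{lemma}

\begin{proof}
Apply Helly's theorem to $e^{\gamma t}K_n$ and the Arzel\`a--Ascoli theorem to $x_n$, and let $E_n\to E$ weakly in $L^2_{\rm loc}$. The state equation, the constraint $0\le E\le K$ and the monotonicity of $e^{\gamma t}K$ pass to the limit.

In $\int_0^Te^{-\delta t}L(x_n,E_n,K_n)\,dt$ we may replace $x_n$ by $x$, with an error tending to zero. The resulting functional of $(E,K)$ is concave and $L^2$-continuous on each set $\{0\le E\le K\le\text{const}\}$. It is therefore weakly upper semicontinuous there. By Lemma~\ref{lem:V},
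\[
\limsup_n\int_0^\infty e^{-\delta t}L(x_n,E_n,K_n)\,dt
\le\int_0^Te^{-\delta t}L(x,E,K)\,dt+C_1e^{-\delta T}.
\]
Let $T\to\infty$. The left side is finite, so $\int_0^\infty e^{-\delta t}K\,dt<\infty$. Thus the limit comes from a policy, and $\limsup J_n\le J$. The last assertion follows from the lower semicontinuity of $V$.
\end{proof}

\begin{corollary}\label{cor:m}
Every problem $P(x_0,K_0)$ has a solution. Along an optimal process $K$ is bounded, the functions $x(t)$ and $m(t):=w(x(t),K(t))$ are bounded and Lipschitz, and
\begin{equation}\label{eq:m}
m'=\delta\,\big(m-L(x,E,K)\big)\quad\text{a.e.}
\end{equation}
\end{corollary}

\begin{proof}
Along a maximizing sequence $\int e^{-\delta t}\mu_n(dt)$ is bounded by Lemma~\ref{lem:V}. So Lemma~\ref{lem:comp} gives a solution.

By Bellman's principle every tail of an optimal process is optimal. Hence $r\int_{[t,\infty)}e^{-\delta(s-t)}\mu(ds)\le2C_1$, and $\mu([t,t+1))$ is bounded in $t$. Since $\gamma>0$, $K$ is bounded, and so are $x'$ and $L$. Optimality of the tails also gives $m(t)=\delta\int_t^\infty e^{-\delta(s-t)}L\,ds$, from which the rest follows.
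\end{proof}

An interval $[t_1,t_2]$ with $t_1<t_2$ and $x(t_1)=x(t_2)$ will be called a \emph{loop}. It is \emph{proper} if $x$ is not constant on it.

\begin{lemma}\label{lem:loop}
On a proper loop the stock stays in $\Omega$.
\end{lemma}

\begin{proof}
Let $F(\ell)\le0$. Then $x'\le F(x)\le C|x-\ell|$. By Gronwall's lemma each of the inequalities $x\le\ell$ and $x<\ell$ persists once it holds. The sign of $x-\ell$ is therefore nonincreasing in time, hence constant on a loop. So a loop that meets $\ell$ is not proper.
\end{proof}

For $x\in\Omega$ let $f(x):=F(x)/q(x)>0$ be the effort that keeps the stock at $x$. For $E,k\ge0$ define
\begin{align*}
M(x,E,k)&:=\max\{L(x,E,K)\mid K\ge\max(E,k)\},\\
\Delta(x,k)&:=w(x,k)-M(x,f(x),k).
\end{align*}
Thus $\Delta(x,k)$ measures what an owner with fleet $k$ loses by keeping the stock at $x$ forever.

\begin{lemma}\label{lem:Delta}
\begin{itemize}
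\item[(a)] $\Delta$ is non-negative and lower semicontinuous on $\Omega\times[0,\infty)$. If $\Delta(x,k)=0$, then $x\in S$.
\item[(b)] There is a locally bounded Borel function $\rho$ on $\Omega\times[0,\infty)$ such that, whenever $K\ge k$ and $0\le E\le K$,
\begin{equation}\label{eq:supp}
L(x,E,K)\le w(x,k)-\Delta(x,k)-\rho(x,k)\big(F(x)-q(x)E\big).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
By (A2), $L\to-\infty$ as $K\to\infty$, locally uniformly in $(x,E)$. So the maximum defining $M$ is attained, and $M$ is continuous. As a partial maximum of a concave function over a convex set, $M$ is concave in $E\in[0,\infty)$.

Ad (a): Lower semicontinuity follows from Lemma~\ref{lem:V}. Let $K\ge k$ attain $M(x,f(x),k)$. The constant process at $(x,K)$ shows that
\[
w(x,k)\ge w(x,K)\ge L(x,f(x),K)=M(x,f(x),k).
\]
So $\Delta\ge0$, and equality makes $(x,K)$ an optimal steady state.

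Ad (b): Let $q(x)\rho(x,k)$ be the right derivative of $M(x,\cdot,k)$ at $f(x)$. It is a pointwise limit of continuous functions. It lies between the difference quotients over $[0,f(x)]$ and over $[f(x),f(x)+1]$, so it is locally bounded. By concavity,
\[
L(x,E,K)\le M(x,E,k)\le M(x,f(x),k)+q(x)\rho(x,k)(E-f(x)),
\]
which is \eqref{eq:supp}.
\end{proof}

\begin{theorem}[Return inequality]\label{th:ret}
Let $[t_1,t_2]$ be a loop of an optimal process with $I:=x([t_1,t_2])\subset\Omega$. For $\ell\in I$ put
\[
k(\ell):=\min\{K(t)\mid t\in[t_1,t_2],\ x(t)=\ell\}.
\]
Then
\begin{equation}\label{eq:ret}
m(t_2)-m(t_1)\ \ge\ \delta\int_{t_1}^{t_2}e^{-\delta(t-t_1)}\,\Delta\big(x(t),k(x(t))\big)\,dt .
\end{equation}
\end{theorem}

\begin{proof}
Since $x$ is continuous and $K$ is lower semicontinuous, the minimum is attained and $k$ is lower semicontinuous. Hence $\ell\mapsto\rho(\ell,k(\ell))$ is a bounded Borel function on the compact set $I$. Define the Lipschitz function
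\[
A(t):=m(t)-\delta\int_{x(t_1)}^{x(t)}\rho(\ell,k(\ell))\,d\ell,\qquad t\in[t_1,t_2].
\]
By the substitution rule, $A'=m'-\delta\rho(x,k(x))\,x'$ a.e. We have $K(t)\ge k(x(t))$, so \eqref{eq:m} and \eqref{eq:supp} give
\begin{equation}\label{eq:A}
A'\ge\delta\big(m-w(x,k(x))\big)+\delta\,\Delta(x,k(x))\quad\text{a.e.}
\end{equation}

Let $D(t):=\max_{[t_1,t_2]}A-A(t)\ge0$. Given $t$, choose $\tau\in[t_1,t_2]$ with $x(\tau)=x(t)$ and $K(\tau)=k(x(t))$. Then $w(x(t),k(x(t)))=m(\tau)$. The integral in the definition of $A$ has the same value at $t$ and at $\tau$, so
\[
m(t)-m(\tau)=A(t)-A(\tau)\ge-D(t).
\]
Therefore \eqref{eq:A} implies
\begin{equation}\label{eq:D}
\big(e^{-\delta t}D\big)'\le-\delta e^{-\delta t}\Delta(x,k(x))\le0\quad\text{a.e.}
\end{equation}
The function $e^{-\delta t}D$ is non-negative and nonincreasing, and it vanishes where $A$ is maximal. Hence $D(t_2)=0$. It follows that $D(t_1)=A(t_2)-A(t_1)=m(t_2)-m(t_1)$. Integrating \eqref{eq:D} over the loop gives \eqref{eq:ret}.
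\end{proof}

\section{Consequences of the return inequality}\label{sec:conv}

We need two lemmas on processes with constant stock. For a level $\ell$ with $F(\ell)\ge0$ put
\[
\Gamma_\ell(K):=\max\{L(\ell,E,K)\mid 0\le E\le K,\ q(\ell)E=F(\ell)\},
\]
on the closed half-line of those $K$ for which such an $E$ exists. By (A2) this function is continuous and concave, and it tends to $-\infty$ as $K\to\infty$. Its maximizers form a compact interval $[k_-,k_+]$.

\begin{lemma}\label{lem:const}
If an optimal process has $x\equiv\ell$, then
\[
k_-\le K(t)\le\widetilde K(t):=\max\{k_+,K_0e^{-\gamma t}\}\quad\text{for a.e. }t .
\]
\end{lemma}

\begin{proof}
The fleet $\widetilde K$ can be realized for $t>0$. With the smallest maximizing effort it keeps the stock at $\ell$ and earns $L=\Gamma_\ell(\widetilde K)$. The given process has $K(t)\ge K_0e^{-\gamma t}$, and $\Gamma_\ell$ is strictly decreasing beyond $k_+$. So along it $L\le\Gamma_\ell(K)\le\Gamma_\ell(\widetilde K)$ a.e. Optimality forces equality a.e., and this requires $k_-\le K\le\widetilde K$.
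\end{proof}

\begin{lemma}\label{lem:golden}
Let $(x,K)$ be an optimal steady state with effort $E$. Then $K$ maximizes $\Gamma_x$. If $x\in\Omega$ and $\pi\in C^1$, then the golden rule holds at $(x,E,K)$:
\begin{equation}\label{eq:golden}
q\,\pi_x=(\pi_E+\pi_K-r')\,(\delta-F'+q'E).
\end{equation}
In the linear model, $K=F(x)/x$ if $x>0$, $K=0$ if $x=0$, and \eqref{eq:golden} reads $\psi_*(x)=0$.
\end{lemma}

\begin{proof}
The first assertion follows from Lemma~\ref{lem:const}. Let $x\in\Omega$ and $\varphi\in C_c^\infty(0,\infty)$, and put
\begin{equation}\label{eq:var}
x_\eps:=x+\eps\varphi,\qquad
E_\eps:=\frac{F(x_\eps)-x_\eps'}{q(x_\eps)},\qquad
K_\eps:=K+E_\eps-E .
\end{equation}
Since $K\ge E>0$, for small $|\eps|$ we have $0<E_\eps\le K_\eps$ and $K_\eps'+\gamma K_\eps>0$. So \eqref{eq:var} defines a process. The derivative of \eqref{eq:J} at $\eps=0$ must vanish. After an integration by parts it equals
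\[
\int_0^\infty e^{-\delta t}\Big[\pi_x-\frac{\pi_E+\pi_K-r'}{q}\,(\delta-F'+q'E)\Big]\varphi\,dt .
\]
This proves \eqref{eq:golden}. The statements on the linear model follow by substitution.
\end{proof}

\begin{theorem}\label{th:main}
Assume (A1)--(A3) and (N). Every optimal process has the following properties.
\begin{itemize}
\item[(a)] If $[t_1,t_2]$ is a proper loop, then $K(t_2+)<K(t_1)$.
\item[(b)] The limit $x_\infty:=\lim_{t\to\infty}x(t)$ exists.
\item[(c)] Every limit point of $(x(t),K(t))$ as $t\to\infty$ is an optimal steady state. In the linear model $K(t)$ converges, to $F(x_\infty)/x_\infty$ if $x_\infty>0$ and to $0$ otherwise.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\bar K$ be a bound for $K$, and consider a level $\ell\in\Omega\setminus S$. By Lemma~\ref{lem:Delta}(a) and compactness, there is $\eps>0$ with $\Delta\ge\eps$ on $[\ell-\eps,\ell+\eps]\times[0,\bar K]$. Since $x$ is Lipschitz, there is $\tau>0$ such that
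\begin{equation}\label{eq:gap}
\Delta(x(t),k)\ge\eps\quad\text{whenever } x(s)=\ell,\ \ |t-s|\le\tau,\ \ 0\le k\le\bar K .
\end{equation}

Ad (a): By Lemma~\ref{lem:loop} and (N), the loop stays in $\Omega$ and meets a level $\ell\notin S$. So \eqref{eq:ret} and \eqref{eq:gap} give $m(t_2)>m(t_1)$. The tail after $t_2$ can also be realized from the fleet $K(t_2+)$. Hence
\[
w(x(t_1),K(t_2+))\ge m(t_2)>w(x(t_1),K(t_1)).
\]
As $w$ is nonincreasing in $K$, we obtain $K(t_2+)<K(t_1)$.

Ad (b): Suppose that $\liminf x<\liminf x+\alpha\le\limsup x$ for some $\alpha>0$. Each level strictly between the two limits lies on a proper loop, and hence in $\Omega$. By (N) one such level $\ell$ is not in $S$. It is visited at times $t_n$ with $t_{n+1}\ge t_n+\tau$. By Lemma~\ref{lem:loop} each loop $[t_n,t_{n+1}]$ stays in $\Omega$. Now \eqref{eq:ret} and \eqref{eq:gap} give
\[
m(t_{n+1})-m(t_n)\ge\eps\,(1-e^{-\delta\tau})\quad\text{for all }n .
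\]
This contradicts the boundedness of $m$.

Ad (c): Let $t_n\to\infty$ and $K(t_n)\to K_\infty$. Fix $T\ge0$. By Lemma~\ref{lem:comp}, a subsequence of the tails starting at $t_n-T$ converges to an optimal process with constant stock $x_\infty$ and some fleet $\widehat K$. In particular $F(x_\infty)\ge0$.

Let $T>0$. Since $e^{\gamma t}K(t)$ is monotone, we have $\widehat K(T)\le K_\infty\le\widehat K(T+)$. Lemma~\ref{lem:const} with $\ell=x_\infty$ then yields
\[
k_-\le K_\infty\le\max\{k_+,\bar Ke^{-\gamma T}\}.
\]
Letting $T\to\infty$, we see that $K_\infty$ maximizes $\Gamma_{x_\infty}$.

For $T=0$ the limit process starts at $(x_\infty,K_\infty)$, is optimal, and satisfies $L\le\max\Gamma_{x_\infty}$ a.e. Thus $w(x_\infty,K_\infty)\le\Gamma_{x_\infty}(K_\infty)$, which means that a constant process is optimal. The last assertion follows from Lemma~\ref{lem:golden}.
\end{proof}

\begin{remark}\label{rem:per}
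Even without (N), a periodic process with nonconstant stock cannot be the only optimal process from each of its states. Over one period the left side of \eqref{eq:ret} is zero. So $\Delta$ vanishes at some state $(\ell,k(\ell))$ of the process, and from there it is also optimal to keep the stock constant.
\end{remark}

\section{Optimal trajectories of the linear model}\label{sec:lin}

In this section $q(x)=x$ and $\pi=(px-c)E$. Let $R$ be a primitive of $p-c/x$, and let $W:=R'F-\delta R$. If the stock is bounded away from zero, integration by parts gives
\begin{equation}\label{eq:W}
\int_0^\infty e^{-\delta t}(px-c)E\,dt=R(x_0)+\int_0^\infty e^{-\delta t}W(x)\,dt,
\qquad W'(x)=-\frac{\psi(x)}{x}.
\end{equation}
Replacing $c$ by $c_*$ defines $R_*$ and $W_*$, which satisfy \eqref{eq:W} with $c_*$ and $\psi_*$.

\begin{theorem}\label{th:finite}
In the linear model let $\psi_*$ have finitely many zeros in $(0,\bar x]$, and let $(x,K,u,\mu)$ be optimal with $x_0>0$. Then $\mu$ consists of finitely many atoms and of the measure $\gamma K\,dt$ on finitely many open intervals, on each of which $(x,K)$ is constant. Moreover, for some $T<\infty$ one of the following holds.
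\begin{itemize}
\item[(i)] $(x(t),K(t))=(x^*,F(x^*)/x^*)$ for all $t>T$, where $x^*\in\Omega$ and $\psi_*$ changes sign from negative to positive at $x^*$.
\item[(ii)] $\mu((T,\infty))=0$, and $x(t)$ tends to a zero of $F$ in $[0,c_*/p]$.
\end{itemize}
If $F>0$ on $(0,\bar x)$ and $p\bar x>c_*$, then (i) holds.
\end{theorem}

\begin{proof}
Condition (N) holds by Lemma~\ref{lem:golden}, so Theorem~\ref{th:main} applies. We first determine the form of $\mu$. We may assume $\mu\ne0$ and, after passing to a tail, $0\in\supp\mu$. Then $K(t)>0$ for $t>0$. Let $\eta,z,\la$ be the multipliers of Lemma~\ref{lem:pmp}. They satisfy $zu=z^+$ a.e.

\emph{Step 1: the case $\eta=0$.} Here $\la(0)=0$, so $z(0)\ne0$, and $z'=gz$ shows that $z$ keeps its sign. If $z<0$, the owner invests but never fishes, which is not optimal. If $z>0$, then $(e^{-\kappa t}\la)'<0$, so $\la<0$ for $t>0$ and $\mu$ is a single atom. From now on let $\eta=1$.

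\emph{Step 2: gaps.} The functions $\Lambda:=r-\la\ge0$ and $\zeta:=z-r'$ are of class $C^1$ and satisfy
\begin{equation}\label{eq:sw}
\Lambda'=\kappa\Lambda+\max\{\zeta,-r'\},\qquad \zeta'=g(x)\zeta-\psi_*(x).
\end{equation}
Let $Z:=\{t>0\mid\Lambda(t)=0\}$. Then $\supp\mu\subset Z\cup\{0\}$. On $Z$ we have $\Lambda'=0$, and hence $\zeta=0$.

Call a component $(a,b)$ of $(0,\infty)\setminus Z$ a \emph{gap} if $a,b\in Z$. The function $e^{-\kappa t}\Lambda$ is positive in a gap and vanishes at its ends. So $\zeta$ is positive at some point of the gap and negative at a later point. Since $\zeta(a)=\zeta(b)=0$, the second equation in \eqref{eq:sw} shows that $\psi_*(x(t))$ takes both signs in every gap.

\emph{Step 3: there are finitely many gaps.} Otherwise a sequence of distinct gaps converges to some $t_*\in[0,\infty]$. The limit $\ell:=\lim_{t\to t_*}x(t)$ exists, by Theorem~\ref{th:main}(b) if $t_*=\infty$. By Step~2, $\psi_*$ takes both signs arbitrarily near $\ell$. As $\psi_*(0+)<0$, we get $\ell>0$ and $\psi_*(\ell)=0$.

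Near $\ell$ the sign of $\psi_*$ is constant on each side. So in all but finitely many gaps of the sequence, $x$ takes values on both sides of $\ell$. Consequently every neighborhood of $t_*$ contains a proper loop $[t_1,t_2]$ with
\begin{equation}\label{eq:exc}
x(t_1)=x(t_2)=\ell,\qquad x>\ell\ \text{ on }(t_1,t_2).
\end{equation}
By Lemma~\ref{lem:loop}, $F(\ell)>0$.

We claim that $\zeta(t)\to0$ as $t\to t_*$. For $t_*<\infty$ this follows from continuity, because $\zeta=0$ on $Z$. For $t_*=\infty$ we have $K(t)\to F(\ell)/\ell>0$. So for large $t$ we have $K(t+1)>e^{-\gamma}K(t)$, and $[t,t+1]$ meets $Z$. Since $g$ is bounded and $\psi_*(x(t))\to0$, the claim follows from \eqref{eq:sw}.

Hence $z>0$ and $u=1$ a.e.\ near $t_*$. On a loop \eqref{eq:exc} close to $t_*$ we therefore have $x'=F(x)-Kx$. The right derivative of $x$ at $t_1$ is non-negative, and the left derivative at $t_2$ is non-positive. Thus
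\[
K(t_1)\le K(t_1+)\le F(\ell)/\ell\le K(t_2)\le K(t_2+),
\]
contrary to Theorem~\ref{th:main}(a).

\emph{Step 4: the form of $\mu$.} By Step~3, $Z$ is a finite union of points and intervals. In the interior of such an interval $\zeta\equiv0$. So $u=1$ a.e.\ and $\psi_*(x)\equiv0$ there. It follows that $x$ is constant, $K=F(x)/x>0$ and $\mu=\gamma K\,dt$. This proves the first assertion.

\emph{Step 5: the alternatives.} If $\supp\mu$ is unbounded, the process finally rests at an optimal steady state with $x^*\in\Omega$. The variations \eqref{eq:var} of this state have $K_\eps=E_\eps$. By \eqref{eq:J} and \eqref{eq:W} their payoff is $\int_0^\infty e^{-\delta t}W_*(x^*+\eps\varphi)\,dt$ plus a constant. Near $x^*$ the function $W_*$ is strictly monotone on each side. Taking $\varphi\ge0$ and both signs of $\eps$, we find that $x^*$ is a local maximum of $W_*$. This is (i).

If $\supp\mu$ is bounded or empty, then $K\to0$. By Theorem~\ref{th:main}, $(x_\infty,0)$ is an optimal steady state, so $F(x_\infty)=0$ and $V(x_\infty,0)=0$. Buying a small fleet $h$ in this state and using it fully yields $h(px_\infty-c_*)/\kappa+o(h)$. Hence $px_\infty\le c_*$, which is (ii).

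Finally, let $F>0$ on $(0,\bar x)$ and $p\bar x>c_*$. Then (ii) would force $x_\infty=0$. This is impossible, since $(\log x)'\ge-K$, and $K$ is integrable in case (ii).
\end{proof}

For strictly concave $F$ as in \cite{BL}, the theorem gives arrival at $(x^*,F(x^*)/x^*)$ in finite time, with no hypothesis on the jump curve. We now show that under critical depensation the limit can differ from that of the rental problem.

\begin{theorem}\label{th:ext}
Let $p,c,r,\delta,\gamma,x_A$ be positive numbers with $c<px_A<c_*$. There is $X\ge2c_*/p$, depending only on these numbers, with the following property. Consider a linear model with
\[
F<0\ \text{ on }(0,x_A),\qquad F\ge0\ \text{ and }\ F'\le\delta/2\ \text{ on }[x_A,\bar x],
\]
and let $X\le x_0\le\bar x$.
\begin{itemize}
\item[(a)] For every $K_0\ge0$, every optimal process of $P(x_0,K_0)$ has $x(t)\to0$.
\item[(b)] In the rental problem, every policy with $x(t)\to0$ is strictly worse than one with $x\ge x_A$. The supremum is approached by moving the stock ever faster to a level $x^*\in[c_*/p,2c_*/p]$ and keeping it there.
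\item[(c)] $(x^*,F(x^*)/x^*)$ is an optimal steady state of the irreversible problem.
\end{itemize}
\end{theorem}

\begin{proof}
On $[x_A,\bar x]$ we have $0\le F(x)\le\frac\delta2(x-x_A)$. Once the stock is below $x_A$, it tends to zero.

Ad (a): Normalize $R(x_A)=0$, so that $W(x_A)=0$. For $x\ge x_A$,
\[
\frac{cF(x)}{x}\le\frac\delta2\,p\,(x-x_A)<\frac\delta2\,(px-c)\le(px-c)(\delta-F'(x)).
\]
Thus $\psi>0$, and $W$ is strictly decreasing and non-positive on $[x_A,\bar x]$. Moreover $-\delta R\le W\le\frac\delta2px-\delta R$ there, where $R(x)=p(x-x_A)-c\log(x/x_A)$. Hence, for some $X_1$ depending only on $p,c,x_A$,
\begin{equation}\label{eq:Wb}
W(x)\ge-\delta px\quad(x\ge x_A),\qquad W(x)\le-\tfrac14\delta px\quad(x\ge X_1).
\end{equation}

Suppose that an optimal process has $x\ge x_A$ for all $t$. Keep its investment, but use the whole fleet until the first time $\tau\le\infty$ at which the stock equals $x_A$, and stop fishing then. The new stock $\hat x$ satisfies $x_A\le\hat x\le x$. By \eqref{eq:W} and optimality, $\hat x=x$.

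If $\tau<\infty$, then $K(\tau)>0$, and the process earns nothing after $\tau$. But fishing a little longer would be profitable, because $px_A>c$. So $\tau=\infty$ and $E=K$ a.e.

Integrating $(\log x)'\le\delta/2-K$ gives $\int_0^2K\,dt\le\delta+\log(x_0/x_A)$. Since $K\ge e^{-\gamma}K(t)$ on $[t,t+1]$,
\[
K(t)\le B:=e^\gamma\big(\delta+\log(x_0/x_A)\big),\qquad 0\le t\le1 .
\]
For large $x_0$ we have $B\ge1$ and $x(t)\ge x_0/e\ge X_1$ on $[0,1/B]$. By \eqref{eq:W} and \eqref{eq:Wb},
\begin{equation}\label{eq:up}
J\le R(x_0)-\tfrac14\,\delta p\,e^{-\delta-1}\,\frac{x_0}{B}.
\end{equation}

Now compare with the following policy. Buy $\sqrt{x_0}$ units of capital at $t=0$, fish with effort $E_0:=e^{-\gamma}\sqrt{x_0}$ until the stock equals $x_A$, and then stop. For large $x_0$ we have $x(t)\le x_0e^{-E_0t/2}$ while fishing lasts, so fishing ends before $t=1$ and the fleet suffices. By \eqref{eq:W} and \eqref{eq:Wb}, the payoff is at least
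\[
R(x_0)-(2\delta pe^\gamma+r)\sqrt{x_0}.
\]
Since $B$ grows like $\log x_0$, this exceeds the bound \eqref{eq:up} for large $x_0$, a contradiction. All conditions on the size of $x_0$ involved only $p,c,r,\delta,\gamma,x_A$.

Ad (b): We may take $K=E$, so that $L=(px-c_*)E$. Suppose that the stock starts at or above $c_*/p$ and falls below $x_A$. After the last time with $x=c_*/p$, some effort is spent, and all of it makes a loss. Closing the fishery at that time is strictly better and keeps $x\ge x_A$.

For policies with $x\ge x_A$, \eqref{eq:W} bounds the profit by $R_*(x_0)+W_*(x^*)/\delta$, where $x^*$ maximizes $W_*$ on $[x_A,\bar x]$. We have $\psi_*<0$ on $[x_A,c_*/p)$, and $\psi_*\ge\frac\delta2(px-2c_*)>0$ for $x>2c_*/p$. So $x^*\in[c_*/p,2c_*/p]$, and $x^*\le x_0$. The policies described in (b) approach the bound.

Ad (c): The same argument with initial stock $x^*$ shows that the constant process solves the rental problem. It is also feasible under irreversibility, so it is optimal by \eqref{eq:J}.
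\end{proof}

\begin{remark}
The hypotheses hold, with $\bar x$ arbitrarily large, for
\[
F(x)=a\,x\,\frac{x-x_A}{x+x_A}\Big(1-\frac{x}{\bar x}\Big),\qquad 0<a\le\delta/2 .
\]
Thus (a) covers an unexploited stock $x_0=\bar x$ and an owner without boats.
\end{remark}

\section{Two capital goods}\label{sec:two}

The proof of Theorem~\ref{th:ret} uses the smallest fleet at each stock level. For vectors of capital goods no smallest fleet need exist, and we show that the conclusion can then fail.

Let $K=(K_1,K_2)$. Each $K_i$ has its own investment measure $\mu_i$, the price $r$ and the depreciation rate $\gamma$. The effort satisfies $0\le E\le K_1+K_2$. Up to a constant, the payoff is again $\int_0^\infty e^{-\delta t}L\,dt$, now with $L=\pi-r'(K_1+K_2)$.

We first construct the dynamics. Fix a smooth odd function $\Theta$ with $|\Theta|<1$ on $(-1,1)$, $\Theta>1$ on $(1,\infty)$ and $\Theta=3/2$ on $[3,\infty)$. We take it so large inside $(1,3)$ that
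\[
c_0:=\int_1^3\Big(\Theta-1-\frac2\Theta\Big)d\xi-2>0 .
\]
Consider continuous functions $(y,b_1,b_2)$ with
\begin{equation}\label{eq:refl}
\begin{gathered}
y'=\Theta(\sigma),\qquad \sigma:=y-b_1+b_2,\\
db_i=-dt+\nu_i(dt),\qquad b_1\ge y,\quad b_2\ge-y .
\end{gathered}
\end{equation}
Here $\nu_i$ is a non-negative measure carried by the times at which the $i$-th inequality is an equality. Later $b_i$ will be $\log K_i$.

\begin{lemma}\label{lem:refl}
Solutions of \eqref{eq:refl} are determined by their initial values. There is a periodic solution with nonconstant $y$. There is also a nonempty open set of initial values whose solutions are uniformly bounded and approach the periodic orbit.
\end{lemma}

\begin{proof}
Skorokhod's reflection formula gives
\[
b_1(t)+t=\max\Big\{b_1(0),\ \max_{s\le t}\,(y(s)+s)\Big\},
\]
and likewise for $b_2$ with $-y$. These expressions are Lipschitz in $y$ for the supremum norm. Uniqueness follows from Gronwall's lemma.

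We follow the solution starting at $Q(a):=(a,a,-1)$, where $a>1$. Initially $\sigma=-1$.

\emph{Phase I: $\nu_1=\nu_2=0$.} Here $\sigma'=y'=\Theta(\sigma)\le-1$, so $b_1-y$ increases. The quantity $b_2+y=\sigma+b_1$ decreases from $a-1$ at a rate of at least $2$. It reaches zero when $\sigma=-s$, where $s>1$ is determined by
\begin{equation}\label{eq:as}
a=s+\int_1^s\frac{d\xi}{\Theta(\xi)} .
\end{equation}
At that moment $y=a-s+1$.

\emph{Phase II: $\nu_1=0$ and $b_2=-y$.} Here $\sigma=-b_1$ and $\sigma'=1$. The density $1-\Theta(\sigma)$ of $\nu_2$ is non-negative until $\sigma=1$. The state at that time is $(-\tilde a,-1,\tilde a)$, where
\begin{equation}\label{eq:ta}
\tilde a=-a+s-1+\int_1^s\Theta\,d\xi
=a-2+\int_1^s\Big(\Theta-1-\frac2\Theta\Big)d\xi .
\end{equation}
During this phase $b_1-y$ first increases and then decreases to $\tilde a-1$. So the constraint $b_1\ge y$ holds if $\tilde a>1$.

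System \eqref{eq:refl} is invariant under $(y,b_1,b_2)\mapsto(-y,b_2,b_1)$, and this symmetry maps $Q(\tilde a)$ to the final state. The motion is therefore described by iterating $a\mapsto\tilde a$. For $s\ge3$, \eqref{eq:as} and \eqref{eq:ta} give
\[
\frac{da}{ds}=\frac53,\qquad \tilde a-a=c_0-\frac56\,(s-3).
\]
Hence $s=3+6c_0/5$ yields a fixed point $a^*>3$, and $\tilde a-a^*=\frac12(a-a^*)$ near it. The solution through $Q(a^*)$ is periodic, and the solutions through nearby points $Q(a)$ approach its orbit.

At an interior point of Phase~I of this orbit, $\sigma<-1$ and both constraints are strict. Solutions starting in a small ball around such a point run through the rest of Phase~I and through Phase~II. They arrive at the mirror image of some $Q(a)$ with $a$ near $a^*$. This ball is the required open set.
\end{proof}

\begin{theorem}\label{th:two}
Let $F(x)=x(1-x)$, $\bar x=1$, $q(x)=x$ and $\gamma=1$. For every sufficiently large $\delta$ there are a price $r$ and a profit $\pi(x,E,K_1,K_2)$, which satisfies (A2) with $K=(K_1,K_2)$ and is nondecreasing in each $K_i$, such that the following holds.
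\begin{itemize}
\item[(a)] A periodic process with nonconstant stock is the only optimal process from each of its states.
\item[(b)] For a nonempty open set of initial states the optimal process is unique and approaches this periodic orbit.
\end{itemize}
\end{theorem}

\begin{proof}
Write $x=\frac12+\eps y$, $K_i=e^{b_i}$ and $v:=y'=(F(x)-xE)/\eps$. Put $\omega:=(y,K_1,K_2,v)$. Let $Y$ bound $|y|$, $|b_i|$ and $|y'|$ along the solutions in Lemma~\ref{lem:refl}. These solutions lie in the compact convex set
\[
\mathcal B:=\{\omega\mid |y|\le Y,\ |v|\le Y,\ e^{y}\le K_1\le e^Y,\ e^{-y}\le K_2\le e^Y\}.
\]
Fix $\eps>0$ so small that $x$ and $E=1-x-\eps v/x$ lie in $(0,1)$ on $\mathcal B$. Since $K_1+K_2\ge2$ on $\mathcal B$, the solutions define processes, with $\mu_i=K_i\nu_i$.

\emph{Step 1: a verification function.} Let $H$ be the $C^1$ function that vanishes for $\xi\le0$, equals $\xi^2/2$ on $[0,e^Y]$ and is affine beyond. With $\xi_1:=K_1-e^y$ and $\xi_2:=K_2-e^{-y}$, put
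\[
U:=-\beta y^2-H(\xi_1)-H(\xi_2),\qquad
G:=\delta U-U_yv+K_1U_{K_1}+K_2U_{K_2}.
\]
On $\mathcal O:=\{\omega\mid|y|\le1/(2\eps),\ K_i\ge0\}$ both functions are locally Lipschitz and grow at most linearly. Along any process $e^{-\delta t}K_i(t)$ is integrable and tends to zero. The chain rule for functions of bounded variation therefore gives
\begin{equation}\label{eq:ver}
\int_0^\infty e^{-\delta t}G\,dt=U|_{t=0}-\sum_{i=1}^2\int_{[0,\infty)}e^{-\delta t}h_i(t)\,\mu_i(dt).
\end{equation}
Here $h_i(t):=\int_0^1H'\big(\xi_i(t)+s\,\mu_i(\{t\})\big)\,ds$ is non-negative, and it is positive exactly when $\xi_i(t+)>0$.

\emph{Step 2: concavity on $\mathcal B$.} On $\mathcal B$, the function $U$ and its gradient agree with those of $U_0:=-\beta y^2-\frac12(\xi_1^2+\xi_2^2)$. Fix $\beta$ so large that the Hessian of $U_0$ in $(y,K_1,K_2)$ is negative definite there. Define on $\mathcal B$
\[
L_0:=G-\big(v-\Theta(\sigma)\big)^2 .
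\]
This is $\delta U_0$ plus a smooth function which does not depend on $\delta$ and whose second derivative in $v$ equals $-2$. Hence $L_0$ is concave on $\mathcal B$ for all large $\delta$. Fix such a $\delta$.

\emph{Step 3: the profit function.} By Step~1 and the compactness of $\mathcal B$, there is $N$ with
\[
|G(\omega)-G(\tilde\omega)|\le(N-1)\,|\omega-\tilde\omega|,\qquad \omega\in\mathcal O,\ \tilde\omega\in\mathcal B .
\]
The function
\[
\widehat L(\omega):=\max_{\tilde\omega\in\mathcal B}\big\{L_0(\tilde\omega)-N|\omega-\tilde\omega|\big\}
\]
is concave and $N$-Lipschitz on $\R^4$. On $\mathcal O$ we have $\widehat L\le G$, with equality exactly when $\omega\in\mathcal B$ and $v=\Theta(\sigma)$.

Choose $r$ with $r'\ge N$, let $C$ exceed the maximum of $G+r'(K_1+K_2)$ on $\mathcal B$, and put
\[
\pi:=\min\{\widehat L+r'(K_1+K_2),\ C\}.
\]
For fixed $x$ the variable $v$ is affine in $E$, so $\pi$ is concave in $(E,K_1,K_2)$. It is continuous, bounded above and nondecreasing in each $K_i$. In particular it is bounded below for $E=0$, and (A2) holds. The integrand $L$ satisfies $L\le G$, with the same cases of equality as $\widehat L$.

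\emph{Step 4: optimality and uniqueness.} By \eqref{eq:ver}, every process has $\int_0^\infty e^{-\delta t}L\,dt\le U|_{t=0}$. The solutions in Lemma~\ref{lem:refl} attain this bound, so they are optimal.

Any other optimal process with the same initial state attains the bound too. Then $\omega\in\mathcal B$ and $y'=\Theta(\sigma)$ a.e., and $\mu_i$ is carried by $\{t\mid\xi_i(t+)\le0\}$. We have $\xi_i(0)\ge0$, and $\xi_i(t)\ge0$ for $t>0$ by left continuity. So $\mu_i$ has no atoms, and the process solves \eqref{eq:refl}. Both assertions now follow from Lemma~\ref{lem:refl}.
\end{proof}

By Remark~\ref{rem:per}, assertion (a) is impossible with one capital good, for any data satisfying (A1)--(A3). In the example, $L$ is even jointly concave in $(x,x',K_1,K_2)$.

\section{Appendix: maximum principle}

The following conditions are those of \cite{BL}, where they are obtained from \cite{VP} by the limiting argument of \cite{Hal}. We include a proof because our $F$ does not satisfy the hypotheses of \cite{BL}.

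We use the multiplier rule \cite[Theorem~6.1.1]{Cla} in the following form. Suppose that a point maximizes a $C^1$ function $\phi_0$ over a closed convex subset of a Banach space, subject to prescribed values of real $C^1$ functions $\phi_1,\phi_2$. Then there is $(\eta,\alpha_1,\alpha_2)\ne0$ with $\eta\ge0$ such that the derivative of $\eta\phi_0+\alpha_1\phi_1+\alpha_2\phi_2$ at this point is non-positive in every direction pointing into the set.

\begin{lemma}\label{lem:pmp}
Let $(x,K,u,\mu)$ be optimal in the linear model, with $x_0>0$. Then there are $\eta\in\{0,1\}$ and locally Lipschitz functions $z,\la$ with $(\eta,z(0),\la(0))\ne0$ such that
\begin{gather*}
z'=g(x)z-\eta\psi(x),\qquad \la'=\kappa\la-zu,\qquad zKu=z^+K\qquad\text{a.e.},\\
\la\le\eta r\ \text{ on }[0,\infty),\qquad \la=\eta r\ \text{ on }\supp\mu .
\end{gather*}
\end{lemma}

\begin{proof}
Fix $T>0$, and extend $F$ to a $C^1$ function on $\R$ with bounded derivative. The policies on $[0,T)$ form a closed convex subset of the product of $L^\infty$ and the space of finite signed measures. The payoff $J_T$ collected on $[0,T)$ and the values $x(T)$, $K(T)$ are $C^1$ functions on this space. By Bellman's principle, $(u,\mu)$ maximizes $J_T$ among the policies with the same $x(T)$ and $K(T)$. The multiplier rule provides a Lagrangian
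\[
\eta J_T+e^{-\delta T}\big(\alpha_1x(T)+\alpha_2K(T)\big).
\]
Define $\la_1$, $z$ and $\la$ by
\begin{gather*}
\la_1'=(\delta-F'(x)+uK)\la_1-\eta puK,\qquad \la_1(T)=\alpha_1,\\
z:=\eta(px-c)-\la_1x,\qquad \la'=\kappa\la-zu,\qquad \la(T)=\alpha_2 .
\end{gather*}
Differentiation gives $z'=gz-\eta\psi$. Integrating the linearized state equations by parts, we find that the derivative of the Lagrangian in the direction $(\tilde u-u,\tilde\mu-\mu)$ is
\[
\int_0^Te^{-\delta t}zK(\tilde u-u)\,dt+\int_{[0,T)}e^{-\delta t}(\la-\eta r)\,(\tilde\mu-\mu)(dt).
\]
This is non-positive for every policy $(\tilde u,\tilde\mu)$, which yields the remaining conditions on $[0,T)$.

If $\eta=z(0)=\la(0)=0$, then $z\equiv\la\equiv0$. Since $x>0$, this would give $\alpha_1=\alpha_2=0$. So we may normalize $(\eta,z(0),\la(0))$ to length one. Along a sequence $T\to\infty$ these vectors converge. The solutions $z,\la$ of the linear equations then converge locally uniformly, and all conditions pass to the limit. If the limit has $\eta>0$, we divide by $\eta$.
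\end{proof}

\end{document}
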